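\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\title{Approximate Nash equilibria with partial monitoring:\\ complexity for any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\cA{\mathcal{A}}
\newcommand\cH{\mathcal{H}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bH{\mathbf{H}}
\newcommand\one{\mathbf{1}}
\newcommand\be{\mathbf{e}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypo}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
With partial monitoring, a player knows only the expected message generated by his opponents. He maximizes his worst payoff over all their (possibly correlated) behaviors that produce it. For $p$ players with $n$ actions each and payoffs in $[0,1]$, let $\Lambda=\min\{pn,(p\log n)^2\}$. We find an $\eps$-equilibrium by testing an expected number $\exp(O(\eps^{-2}\Lambda\log^2(\Lambda/\eps)))$ of random candidates, each in polynomial time. The candidates do not depend on the messages. For small constant $\eps$, the exponent $\Lambda$ is optimal up to logarithmic factors among methods with this property.

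Under the (randomized) exponential time and PCP conjectures for PPAD, this exponent is optimal up to $\Lambda^{o(1)}$ among all algorithms, when $p$ is for instance a constant, a power of $\log n$ or a power of $n$. Partial monitoring is then strictly harder than full monitoring: with $n$ players and $n$ actions it requires time $\exp(n^{2-o(1)})$, against $\exp(O(n\log^2 n))$. We also show that approximating a player's best equilibrium payoff is NP-hard.
\end{abstract}

\section*{Introduction}

Perchet~\cite{Per13} studied bi-matrix games in which players receive messages instead of observing actions, and evaluate a mixed action by its worst payoff compatible with those messages, in the spirit of~\cite{GS89,AB06,Leh12}. He characterized their Nash equilibria and extended the Lemke-Howson algorithm to them. He then asked how hard these equilibria are to compute, and whether they are harder than with full monitoring. We address this question for $\eps$-equilibria, with $p$ players and $n$ actions each.

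With full monitoring, the standard general algorithms rest on sampling. A few independent draws from an equilibrium form an approximate equilibrium, so it is enough to search among profiles with small supports. This takes time $n^{O(\log n/\eps^2)}$ for two players~\cite{Alt94,LMM03}, which is essentially optimal under hardness conjectures for PPAD~\cite{BPR16,Rub16,Gol26}. For $p$ players, $O(\eps^{-2}\log(pn/\eps))$ draws per player suffice~\cite{BBP14}. For fixed $\eps$ the search therefore takes time
\begin{equation}\label{EQ:full}
\exp\big(O(p\log n\,\log(pn))\big).
\end{equation}
Sampling extends to Lipschitz payoffs, with an exponent quadratic in the Lipschitz constant~\cite{DFS15}, and to some risk-averse players~\cite{GaS26}. It does not extend to partial monitoring, where removing an action of tiny probability can change an opponent's worst case completely (Example~\ref{EX:sampling}).

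\bigskip

We show that, with partial monitoring, the exponent in~(\ref{EQ:full}) has to be replaced by
\[\Lambda=\min\big\{pn,\ (p\log n)^2\big\}.\]
The term $pn$ comes from a grid search, treated as a warm-up in Section~\ref{SE:warm}. The term $(p\log n)^2$ is obtained in Section~\ref{SE:general} from the following procedure. A player draws one action, smooths it into a mixed action of high entropy, draws two actions from the result, smooths again, draws four, and so on. If all players do so independently, the outcome is an $\eps$-equilibrium with quasi-polynomially small probability, \textsl{whatever the messages} (Theorem~\ref{TH:upper}). For fixed $p$, this recovers the exponent of~\cite{LMM03} up to a factor $O(\log^2(\log n/\eps))$.

The lower bounds are proved in Section~\ref{SE:lower}, after a reminder in Section~\ref{SE:poly}. We fix the payoffs once and for all, and hide in the messages a polymatrix game with nearly $\Lambda$ vertices (Theorem~\ref{TH:lower}). For small constant $\eps$, this shows unconditionally that the exponent is nearly optimal for candidates chosen without reading the messages. Under the conjectures of~\cite{BPR16}, and when $p$ grows regularly and at most polynomially with $n$, it is nearly optimal for all algorithms. In that range, partial monitoring thus multiplies the exponent in~(\ref{EQ:full}) by about $\min\{p,n\}$. Section~\ref{SE:best} gives a second difference, already visible with two players: the best equilibrium payoff is NP-hard to approximate.

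\bigskip

The tool behind the upper bound (Proposition~\ref{PR:sampler}) is a continuous counterpart of Maurey's approximate Carath\'eodory theorem, see~\cite{Bar15}. For an $m\times n$ matrix, it gives a continuous approximation of the simplex whose image has metric entropy of order $\log m\log n$, up to $\log\log$ factors. The closest result we know comes from learning theory. There, Zhang~\cite{Zha26} uses a two-sided Gibbs construction to encode a finite concept class continuously with metric entropy of order $\log^{3/2}m\,\log n$, and he bounds its list replicability number by $O(\log m\log n)$ by topological means. Our smoothing step is a logit equilibrium~\cite{MP95} of a zero-sum game. Searching for an equilibrium by random guesses, with a success probability governed by entropy, goes back to~\cite{DP09,BBP14}. The lower bound borrows the grouping of vertices from~\cite{BPR16}, a device forcing uniform play from~\cite{Alt94}, and an arrangement in rows and columns familiar from the examples of~\cite{FLM77}.

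\section{Games with partial monitoring}\label{SE:model}

There are $p\ge2$ players. Player $i$ has a set $\cA_i$ of $n\ge2$ actions, a payoff mapping $u_i:\prod_l\cA_l\to[0,1]$, and a signaling mapping $H_i$ from $\prod_l\cA_l$ to some Euclidean space. Algorithms receive them as tables of rational numbers, and $\eps$ is rational. We write $\Delta_n$ for the set of mixed actions, $\Delta_n^\circ$ for those with full support, and $\cA_{-i}=\prod_{l\ne i}\cA_l$. Logarithms are natural.

As in~\cite{Per13}, all that player $i$ can learn is gathered in $\bH_i(a_{-i})=(H_i(a_i,a_{-i}))_{a_i\in\cA_i}$, extended linearly to $\Delta(\cA_{-i})$. Against $y\in\Delta(\cA_{-i})$, he evaluates $x_i\in\Delta_n$ by
\[g_i(x_i,y)=\min\big\{u_i(x_i,y')\ ;\ y'\in\Delta(\cA_{-i}),\ \bH_i(y')=\bH_i(y)\big\}.\]
We call such a $y'$ a \textsl{belief compatible} with $y$. For $p=2$ this is the model of~\cite{Per13}. For $p\ge3$ there is a modeling choice: we treat the opponents as a single environment, so beliefs may be correlated. Actual play is independent, and $x_{-i}$ is identified with the product distribution.

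\begin{definition}
A profile $x\in\Delta_n^p$ is an $\eps$-equilibrium if $g_i(x_i,x_{-i})\ge g_i(x_i',x_{-i})-\eps$ for every $i$ and every $x_i'\in\Delta_n$.
\end{definition}

Let $U_i$ be the payoff matrix of player $i$, with rows indexed by $\cA_{-i}$ and columns by $\cA_i$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{LM:basic}
For any signaling mappings:
\begin{itemize}
\item[i)] $g_i(\cdot,y)$ is concave, and $U_ix_i'\ge U_ix_i-\eps\one$ implies $g_i(x_i',y)\ge g_i(x_i,y)-\eps$;
\item[ii)] if $y\ge e^{-\eta}\tilde y$ with $\eta>0$, then $g_i(x_i,y)\le g_i(x_i,\tilde y)+\eta$;
\item[iii)] one can test in polynomial time whether a rational profile is an $\eps$-equilibrium.
\end{itemize}
\end{lemma}
\textbf{Proof:} Point i) holds because $g_i(\cdot,y)$ is a minimum of convex combinations of rows of $U_i$. For ii), write $y=e^{-\eta}\tilde y+(1-e^{-\eta})w$, where $w$ is a distribution. If $y'$ is compatible with $\tilde y$, then $e^{-\eta}y'+(1-e^{-\eta})w$ is compatible with $y$, and it pays at most $u_i(x_i,y')+\eta$. For iii), $g_i(x_i,y)$ is the value of a linear program. So is $\max_{x_i}g_i(x_i,y)$, which equals $\min_{y'}\max_{a_i}u_i(a_i,y')$ by the minimax theorem. $\hfill\Box$

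\begin{example}\label{EX:sampling}
Player 2 has actions $1,\dots,n$ and $*$, and is indifferent between them. Action $b\le n$ sends the unit vector $\be_b$ to player 1, and $*$ sends $\one/n$. Player 1 has a safe action worth $1/2$, and a risky action worth $0$ against $*$ and $1$ otherwise. If $y[*]=0$, the risky action is evaluated at $1-n\min_{b\le n}y[b]$.

The safe action and the uniform distribution on $\{1,\dots,n\}$ form an equilibrium. But against any sample of fewer than $n$ draws from this distribution, player 1 gains $1/2$ by deviating.
\end{example}

\section{A warm-up: few actions}\label{SE:warm}

By Lemma~\ref{LM:basic}, it suffices to approximate an equilibrium in relative error, that is, for the distance
\[\rho(q,q')=\max_a\big|\log q[a]-\log q'[a]\big|\qquad\text{on }\Delta_n^\circ.\]
We will not approximate a given equilibrium. Instead, we move each simplex continuously into a set that is small for $\rho$, at little cost to its owner, and look for a fixed point afterwards.

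\begin{definition}\label{DF:sampler}
Let $U\in[0,1]^{m\times n}$. A random point $Y$ of $\Delta_n^\circ$ is an $(\eps,\eta,D)$-sampler for $U$ if there is a continuous mapping $R:\Delta_n\to\Delta_n^\circ$ such that, for every $z\in\Delta_n$,
\[UR(z)\ge Uz-\eps\one\qquad\text{and}\qquad\Pr\big(\rho(Y,R(z))\le\eta\big)\ge e^{-D}.\]
\end{definition}

\begin{lemma}\label{LM:transfer}
Let $\eta=\eps/(8p)$, and let $Y_1,\dots,Y_p$ be independent $(\eps/2,\eta,D)$-samplers for $U_1,\dots,U_p$. For any signaling mappings, $(Y_1,\dots,Y_p)$ is an $\eps$-equilibrium with probability at least $e^{-pD}$. Moreover, a single list of at most $e^{pD}$ profiles contains an $\eps$-equilibrium for every choice of signaling mappings.
\end{lemma}
\textbf{Proof:} Let $R_i$ be the mapping associated with $Y_i$. By Lemma~\ref{LM:basic}, the function $(x_i,z)\mapsto g_i\big(x_i,(R_l(z_l))_{l\ne i}\big)$ is continuous, and it is concave in $x_i$. Kakutani's theorem gives $z\in\Delta_n^p$ such that each $z_i$ maximizes $g_i(\cdot,x^*_{-i})$, where $x^*_l=R_l(z_l)$. By point i), $x^*$ is an $\eps/2$-equilibrium.

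Let $x$ satisfy $\rho(x_i,x_i^*)\le2\eta$ for all $i$. By point ii), $g_i(\cdot,x_{-i})$ and $g_i(\cdot,x^*_{-i})$ differ by at most $2(p-1)\eta$. Also $x_i\ge e^{-2\eta}x_i^*$, so $U_ix_i\ge U_ix_i^*-2\eta\one$. Hence no deviation from $x$ gains more than $\eps/2+4(p-1)\eta+2\eta\le\eps$. This proves the first claim.

If points of $R_i(\Delta_n)$ are at mutual distances larger than $2\eta$, the closed balls of radius $\eta$ around them are disjoint. Each ball contains $Y_i$ with probability at least $e^{-D}$, so there are at most $e^D$ such points. A maximal family comes within $2\eta$ of every point of $R_i(\Delta_n)$. The product of these families is the required list. $\hfill\Box$

\medskip

The simplest sampler is a logarithmic grid.

\begin{lemma}\label{LM:grid}
For rational $\eps,\eta\in(0,1/2]$, every $U\in[0,1]^{m\times n}$ has an $(\eps,\eta,D)$-sampler with $D=O\big(n\log(\eta^{-1}\log(n/\eps))\big)$. It can be drawn in expected time polynomial in $n$, $1/\eps$ and $1/\eta$.
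\end{lemma}
\textbf{Proof:} Let $R(z)=(1-\eps)z+\eps\one/n$ and $K=\lceil\log(n/\eps)/\log(1+\eta)\rceil$. Take $Y[a]$ proportional to $(1+\eta)^{-k_a}$, where the $k_a$ are independent and uniform in $\{0,\dots,K\}$. With probability at least $(K+1)^{-n}$, every $(1+\eta)^{-k_a}$ lies between $R(z)[a]/(1+\eta)$ and $R(z)[a]$. Their sum then lies between $1/(1+\eta)$ and $1$, so $\rho(Y,R(z))\le\eta$. $\hfill\Box$

\section{Computation in the general case}\label{SE:general}

We now replace the factor $n$ in Lemma~\ref{LM:grid} by roughly $\eps^{-2}\log m\log n$. Fix $U\in[0,1]^{m\times n}$ with $m,n\ge2$, and parameters $\kappa,\beta\ge1$. Denote by $\Ent$ the Shannon entropy and by $\KL$ the Kullback-Leibler divergence. For $q,z\in\Delta_n$, define
\[F(q,z)=-\Ent(q)+\frac{\kappa}{\beta}\log\Big(\frac1m\sum_{l=1}^me^{\beta[U(z-q)]_l}\Big).\]
This function is continuous, jointly convex, and strictly convex in $q$. Its minimum $F_*(z)$ over $q$ is therefore convex in $z$, and its minimizer $T(z)$ is unique and continuous. Informally, $T(z)$ is a mixed action of high entropy that does nearly as well as $z$ on every row.

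The entropy has infinite slope at the boundary, so $T(z)\in\Delta_n^\circ$. The first order condition reads
\begin{equation}\label{EQ:foc}
T(z)[a]\propto e^{\kappa[U^\top\pi(z)]_a},\qquad\text{where }\pi(z)\in\Delta_m,\quad\pi(z)[l]\propto e^{\beta[U(z-T(z))]_l}.
\end{equation}
Expand $F(\cdot,z)$ at $T(z)$. The linear term vanishes on the simplex, the remainder of $-\Ent$ is the divergence, and the remainder of the other convex term is nonnegative. Thus
\begin{equation}\label{EQ:pyth}
\KL\big(q\,\|\,T(z)\big)\le F(q,z)-F_*(z)\qquad\text{for all }q,z\in\Delta_n.
\end{equation}

\begin{lemma}\label{LM:T}
For all $z,z'\in\Delta_n$ and all integers $J,s\ge1$:
\begin{itemize}
\item[i)] the $J$-th iterate of $T$ satisfies $UT^J(z)\ge Uz-\big(\frac{J\log m}{\beta}+\frac{\log n}{\kappa}\big)\one$;
\item[ii)] if $\hat z$ is the empirical distribution of $s$ independent draws from $z$, then
\[\E\,\KL\big(T(z)\,\|\,T(\hat z)\big)\le\frac{\kappa\beta}{8s}\,;\]
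\item[iii)] if $\|U(z-z')\|_\infty\le\delta\le1$, then $\rho(T(z),T(z'))\le2\kappa^{3/2}\beta\sqrt\delta$.
\end{itemize}
\end{lemma}
\textbf{Proof:} i) The inequality $F(T(z),z)\le F(z,z)=-\Ent(z)$ gives
\[\max_l\,[U(z-T(z))]_l\le\frac{\log m}{\beta}+\frac{\Ent(T(z))-\Ent(z)}{\kappa}.\]
Sum this along the orbit of $z$. The entropies telescope, and they lie in $[0,\log n]$.

\medskip

ii) By Hoeffding's lemma, $\E\,e^{\beta[U(\hat z-z)]_l}\le e^{\beta^2/(8s)}$ for each $l$. By concavity of the logarithm,
\[\E\,F(T(z),\hat z)\le F(T(z),z)+\frac{\kappa\beta}{8s}=F_*(z)+\frac{\kappa\beta}{8s}.\]
By convexity, $\E\,F_*(\hat z)\ge F_*(z)$. Now apply~(\ref{EQ:pyth}) to the pair $(T(z),\hat z)$ and take expectations.

\medskip

iii) Let $q=T(z)$ and $q'=T(z')$. The functions $F(\cdot,z)$ and $F(\cdot,z')$ differ by at most $\kappa\delta$, so~(\ref{EQ:pyth}) gives $\KL(q\|q')\le2\kappa\delta$. Since $U$ has entries in $[0,1]$, Pinsker's inequality yields $\|U(q-q')\|_\infty\le\frac12\|q-q'\|_1\le\sqrt{\kappa\delta}$. The mapping $v\mapsto(e^{v_l}/\sum_{l'}e^{v_{l'}})_l$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, hence
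\[\|\pi(z)-\pi(z')\|_1\le\beta\big(\delta+\sqrt{\kappa\delta}\big)\le2\beta\sqrt{\kappa\delta}.\]
Finally, (\ref{EQ:foc}) gives $\rho(q,q')\le2\kappa\|U^\top(\pi(z)-\pi(z'))\|_\infty\le\kappa\|\pi(z)-\pi(z')\|_1$. $\hfill\Box$

\medskip

Point ii) is the key. Suppose that we hold $s$ draws from $z$ and want $2s$ draws from $T(z)$. Drawing them from $T(\hat z)$ instead costs a total divergence of at most $\kappa\beta/4$, \textsl{whatever the value of $s$}. So the cost of guessing a large sample grows only with the number of doublings.

\begin{proposition}\label{PR:sampler}
For $m,n\ge2$ and $\eps,\eta\in(0,1/2]$, every $U\in[0,1]^{m\times n}$ has an $(\eps,\eta,D)$-sampler with
\[D=O\Big(\frac{\log m\,\log n}{\eps^2}\,\log^2\frac{\log(mn)}{\eps\eta}\Big).\]
For rational data, it takes rational values and can be drawn in time polynomial in the input length, $1/\eps$ and $1/\eta$.
\end{proposition}
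\textbf{Proof:} For an integer $J\ge1$, set
\[\kappa=\frac{2\log n}{\eps},\qquad\beta=\frac{2J\log m}{\eps},\qquad\delta=\frac{\eta^2}{16\kappa^3\beta^2}.\]
Choose the least $J$ such that $2^J\delta^2\ge\log(4m)$. As $\delta^{-2}$ is $J^4$ times a monomial in $\log m$, $\log n$, $1/\eps$ and $1/\eta$, we have $J=O\big(\log\frac{\log(mn)}{\eps\eta}\big)$. The mapping $R=T^J$ is continuous, and $UR(z)\ge Uz-\eps\one$ by Lemma~\ref{LM:T} i).

The sampler starts from the uniform distribution $q_0$. For $j=0,\dots,J-1$, it draws a batch of $2^j$ independent actions from $q_j$, forms their empirical distribution $\hat z_j$, and sets $q_{j+1}=T(\hat z_j)$. It outputs $Y=q_J$. Let $P$ be the law of the whole sequence of draws.

\medskip

Fix $z\in\Delta_n$ and let $z_j=T^j(z)$. Let $Q$ be the law under which all draws are independent and those of batch $j$ have distribution $z_j$. The chain rule and Lemma~\ref{LM:T} ii) give
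\begin{align*}
\KL(Q\|P)&=\KL(z\|q_0)+\sum_{j=1}^{J-1}2^j\,\E_Q\KL\big(T(z_{j-1})\,\|\,T(\hat z_{j-1})\big)\\
&\le\log n+(J-1)\frac{\kappa\beta}{4}\ \le\ \frac{J^2\log m\,\log n}{\eps^2}=:D_0.
\end{align*}
Consider the event $E=\{\|U(\hat z_{J-1}-z_{J-1})\|_\infty\le\delta\}$. By Hoeffding's inequality, $Q(E)\ge1-2m\exp(-2^J\delta^2)\ge1/2$. By data processing,
\[\KL(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2,\]
so $P(E)\ge e^{-2D_0}/4$. On $E$, Lemma~\ref{LM:T} iii) shows that $\rho(Y,R(z))\le\eta/2$.

\medskip

It remains to work in finite precision. Replace each $q_j$ by a dyadic distribution, computed from the previous batch, at $\rho$-distance at most $2^{-J}\le\eta/2$. There are fewer than $2^J$ draws, so the probability of each sequence changes by a factor at most $e$. We obtain an $(\eps,\eta,2D_0+3)$-sampler.

By~(\ref{EQ:foc}), the coordinates of $T(\hat z_j)$ are at least $e^{-\kappa}/n$. By~(\ref{EQ:pyth}) and Pinsker's inequality, it is therefore enough to minimize the convex function $F(\cdot,\hat z_j)$ within $\exp(-O(\kappa+J+\log n))$. The ellipsoid method does this in polynomial time~\cite{GLS88}. The number of draws is also polynomial. $\hfill\Box$

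\begin{theorem}\label{TH:upper}
Let $\eps\in(0,1/2]$ and $\Lambda=\min\{pn,(p\log n)^2\}$. There is a number
\[M=\exp\Big(O\big(\eps^{-2}\Lambda\log^2(\Lambda/\eps)\big)\Big),\]
with an absolute implied constant, such that the following holds for all games with $p$ players, $n$ actions each and payoffs in $[0,1]$.
\begin{itemize}
\item[i)] A randomized algorithm always outputs an $\eps$-equilibrium, in expected time $M$ times a polynomial in the input length. It uses the signaling mappings only to test its candidates.
\item[ii)] Some list of at most $M$ profiles, depending only on the payoffs and on $\eps$, contains an $\eps$-equilibrium for every choice of signaling mappings.
\end{itemize}
\end{theorem}
\textbf{Proof:} Take $m=n^{p-1}$ and $\eta=\eps/(8p)$, and note that $p\log n\le\Lambda$. The samplers of Lemma~\ref{LM:grid} have $pD=O(pn\log(\Lambda/\eps))$. Those of Proposition~\ref{PR:sampler} have $pD=O(\eps^{-2}(p\log n)^2\log^2(\Lambda/\eps))$. Use the better ones, and draw profiles until one passes the test of Lemma~\ref{LM:basic} iii). Both claims follow from Lemma~\ref{LM:transfer}. $\hfill\Box$

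\begin{remark}
Little of the model was used. Suppose that $g_i$ satisfies Lemma~\ref{LM:basic} i) for some matrix in $[0,1]^{m\times n}$, and is $L$-Lipschitz for $\rho$ in the mixed action of each opponent, with $L\ge1$. Then Lemma~\ref{LM:transfer} holds with $\eta=\eps/(8pL)$, so $L$ enters the exponent only through a squared logarithm. Robust games~\cite{AB06} with $K$ listed payoff scenarios, with or without partial monitoring, are covered by stacking the $K$ payoff matrices.
\end{remark}

\section{Quick reminder on polymatrix games}\label{SE:poly}

Consider a set $V$ of $\nu$ vertices, each with actions $0$ and $1$. Elements of $W=V\times\{0,1\}$ are called \textsl{literals}. A profile is a vector $\xi\in[0,1]^W$ with $\xi[v,0]+\xi[v,1]=1$ for all $v$. A polymatrix game is given here by a nonnegative cost matrix $C\in\R^{W\times W}$ whose row sums and column sums are at most $1$. The literal $w$ costs $(C\xi)[w]\in[0,1]$, and the average regret of $\xi$ is
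\[\Reg(\xi)=\frac1\nu\max_{\xi'}\,\langle\xi-\xi',C\xi\rangle,\]
where $\xi'$ ranges over profiles. A two-action game on a graph of maximal degree three, with edge payoffs in $[0,1]$, takes this form when each edge payoff $u$ is replaced by the cost $(1-u)/6$.

\begin{hypo}\label{HY:eth}
There is $\delta_0>0$ such that, for every $\alpha>0$, no randomized algorithm finds a profile with $\Reg\le\delta_0$ in all bipartite two-action polymatrix games of maximal degree three in expected time $\exp(O(\nu^{1-\alpha}))$ times a polynomial in the input length.
\end{hypo}

By Markov's inequality, this follows from the two conjectures of Babichenko, Papadimitriou and Rubinstein~\cite{BPR16}: the exponential time hypothesis for PPAD, taken for randomized algorithms, and the quasilinear PCP conjecture for PPAD. A proof of the latter is announced in~\cite{OAI26}. Assumption~\ref{HY:eth} is used only in Corollary~\ref{CO:time}.

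\section{Lower bounds}\label{SE:lower}

Call $C$ a \textsl{$(p,k)$-game} if $V$ is split into $p$ groups $V_1,\dots,V_p$ of $k$ vertices each, and $C[w,w']=0$ whenever $w$ and $w'$ come from the same group. We write $W_i=V_i\times\{0,1\}$, and a subscript $i$ denotes the restriction of a vector to $W_i$.

Player $i$ will play for all the vertices of $V_i$, by choosing one block of them at random. Each block is then rarely chosen, so with full monitoring it would have little effect on the other players. Messages undo this dilution, because a belief must reproduce the expected message exactly.

\begin{theorem}\label{TH:lower}
There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$, $n\ge64$, let $\gamma\in(0,1)$ be rational and let $\eps=\gamma^2/4$. There are an integer $k$, depending only on $p$ and $n$, with
\[pk\ge c_0\,\Lambda/\log^2p,\]
payoff mappings for $p$ players with $n$ actions, and a decoding mapping $x\mapsto\xi(x)$, such that for every $(p,k)$-game $C$ one can choose signaling mappings for which every $\eps$-equilibrium $x$ satisfies $\Reg(\xi(x))\le53\gamma$.

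The payoffs and the decoding do not depend on $C$. The construction and the decoding take time polynomial in $n^p$ and in the length of their data.
\end{theorem}
\textbf{Proof:} \textsl{Parameters.} Let
\[t=\max\Big\{1,\Big\lfloor\frac16\log_2\frac np\Big\rfloor\Big\},\qquad B=\min\Big\{(p-1)t,\Big\lfloor\frac n{64}\Big\rfloor\Big\},\qquad k=Bt.\]
If $t\ge2$, then $(p-1)t\,2^{5t+1}\le p\,2^{6t}\le n$, and $B=(p-1)t$. So in all cases
\[t\le B\le(p-1)t\qquad\text{and}\qquad B\,2^{5t+1}\le n.\]
If $n\le p^2$, then $pk\ge p\min\{p,n\}/128$, while $\Lambda\le4p\min\{p,n\}\log^2p$. If $n>p^2$ and $t\ge2$, then $t\ge\frac1{24}\log_2n$, so $pk=p(p-1)t^2=\Omega(\Lambda)$. Only finitely many pairs $(p,n)$ remain. This proves the bound on $pk$.

\medskip

\textsl{Actions.} Arrange $V_i$ in an array $(v_{jb})$ with $B$ rows, called blocks, and $t$ columns. An action $a_i$ consists of a block $j_i$, a word $\sigma\in\{0,1\}^t$, a flag $f_i\in\{0,1\}$, and $4t$ spare bits. Actions are duplicated to reach exactly $n$.

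Let $\chi(a_i)\in\R^{W_i}$ be equal to $B$ on the $t$ literals $(v_{j_ib},\sigma_b)$ and to $0$ elsewhere, so that $\|\chi(a_i)\|_1=k$. Let $\chi(a)\in\R^W$ be the concatenation of these vectors. We extend $\chi$ to mixed actions by taking expectations.

Let $\cH_i\subset\R_+^{W_i}$ consist of two kinds of vectors:
\begin{itemize}
\item \textsl{patterns}, which are supported on the $2B$ literals of one column and have entries in $\{0,t\}$;
\item \textsl{spikes} $4k\,\be_w$, for $w\in W_i$.
\end{itemize}
Every $h\in\cH_i$ has $\|h\|_1\le4k$, and $\langle\chi(a_i),h\rangle\in\{0,k\}$ when $h$ is a pattern. Every $\omega\in[0,1]^{W_i}$ is the mean of a random pattern: choose a column uniformly, and give each of its literals $w$ the value $t$ with probability $\omega[w]$.

The number of pairs $(S,h)$, with $S$ a set of blocks and $h\in\cH_i$, is at most $2^B(t4^B+2Bt)\le2^{4B}$. The opponents of $i$ hold $4(p-1)t\ge4B$ spare bits. Fix a surjection from these bits onto the pairs, so that each $a_{-i}$ determines a pair $(S,h)$.

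\medskip

\textsl{Payoffs and messages.} Players are numbered modulo $p$. Let $u_i=(3-\ell_i)/4\in[0,1]$, where the loss $\ell_i$ is
\[\ell_i(a)=f_i+\Big(\one_{\{j_i\in S\}}-\frac{|S|}{B}\Big)+\gamma\min\Big\{1,\frac1k\langle\chi(a_i),f_{i+1}h\rangle\Big\}.\]
The message of player $i$ is
\[H_i(a)=\begin{cases}(C\chi(a))_i&\text{if }f_{i+1}=0,\\ h&\text{if }f_{i+1}=1.\end{cases}\]
Since $C$ is a $(p,k)$-game, this message does not depend on $a_i$. It always satisfies $H_i(a)\ge f_{i+1}h$.

\medskip

\textsl{Decoding.} For a mixed action $x_i$, let $\phi(x_i)$ be the probability that $f_i=1$, let $\mu_i$ be the law of $j_i$, and let
\[\theta(x_i)=\max_S\Big(\mu_i(S)-\frac{|S|}B\Big)=\frac12\|\mu_i-\one/B\|_1.\]
Define $\xi=\xi(x)$ by letting $\xi[v_{jb},\cdot]$ be the law of $\sigma_b$ given $j_i=j$ (uniform if $\mu_i[j]=0$). Then $\chi(x_i)[v_{jb},s]=B\mu_i[j]\,\xi[v_{jb},s]$, and therefore
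\begin{equation}\label{EQ:chi}
\|\chi(x_i)-\xi_i\|_1=2k\,\theta(x_i).
\end{equation}

\medskip

\textsl{Flags are rare and blocks are almost uniform.} Let $x$ be an $\eps$-equilibrium, and let $c=C\xi$. In any belief, the spare bits can be altered so as to change $S$ at will while keeping $h$. This affects neither the message nor the last term of $\ell_i$. Hence the worst loss of a mixed action $x_i'$ against $x_{-i}$ equals
\[\phi(x_i')+\theta(x_i')+\gamma G_i(x_i'),\]
where $G_i(x_i')\in[0,1]$ is the largest expectation of $\min\{1,\frac1k\langle\chi(a_i),f_{i+1}h\rangle\}$ over compatible beliefs.

Let $\xi'$ attain the maximum in $\Reg(\xi)$. Let $x_i'$ set $f_i=0$, choose a block uniformly, and draw $\sigma$ according to $\xi'$ on that block. Then $\phi(x_i')=\theta(x_i')=0$ and $\chi(x_i')=\xi_i'$. The equilibrium condition reads
\[\phi(x_i)+\theta(x_i)+\gamma G_i(x_i)\le\gamma G_i(x_i')+\gamma^2,\]
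and it implies
\begin{equation}\label{EQ:small}
\phi(x_i)\le2\gamma,\qquad\theta(x_i)\le2\gamma,\qquad G_i(x_i)\le G_i(x_i')+\gamma.
\end{equation}

\medskip

\textsl{Expected messages are close to the costs.} Let $\bar h_i$ be the expected message of player $i$ under $x$, and let $\tau_i=\|\bar h_i-c_i\|_1/k$. We have
\[\bar h_i-c_i=\E[f_{i+1}h]+\big(C(\chi(x)-\xi)\big)_i-\E\big[f_{i+1}(C\chi(a))_i\big].\]
We sum the $\ell_1$ norms of these three terms over $i$, using~(\ref{EQ:small}) and the fact that $C$ does not increase $\ell_1$ norms. The first term contributes at most $8\gamma pk$. By~(\ref{EQ:chi}), the second contributes at most $4\gamma pk$.

In the third term, split $\chi(a)$ among the players. The part of player $i+1$ contributes at most $2\gamma k$ for each $i$. The other parts are independent of $f_{i+1}$, so they contribute at most $2\gamma\sum_i\|(C\chi(x))_i\|_1\le2\gamma pk$ in total. Altogether,
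\begin{equation}\label{EQ:tau}
\frac1p\sum_i\tau_i\le16\gamma.
\end{equation}

\medskip

\textsl{Worst cases are close to the costs.} Every compatible belief satisfies $\E[f_{i+1}h]\le\bar h_i$. Since $0\le\xi_i'\le\one$,
\begin{equation}\label{EQ:up}
G_i(x_i')\le\frac1k\langle\xi_i',\bar h_i\rangle\le\frac1k\langle\xi_i',c_i\rangle+\tau_i.
\end{equation}
In the other direction, we claim that
\begin{equation}\label{EQ:down}
G_i(x_i)\ge\frac1k\langle\xi_i,c_i\rangle-2\tau_i-2\theta(x_i).
\end{equation}
This is clear if $\tau_i\ge1$. Otherwise, let $\omega=\min\{\bar h_i,(1-\tau_i)\one\}$, coordinatewise. As $c_i\le\one$ and $|W_i|=2k$, we have $\|\bar h_i-\omega\|_1\le3k\tau_i$. So $\omega$ is a nonnegative combination of patterns of total weight $1-\tau_i$, and $\bar h_i-\omega$ is a nonnegative combination of spikes of total weight at most $\tau_i$. Put the remaining weight on the zero pattern, and set $f_{i+1}=1$.

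This defines a compatible belief, and it shows that $G_i(x_i)\ge\frac1k\langle\chi(x_i),\omega\rangle$. Now $0\le\omega\le\one$ and $\omega\ge c_i-(c_i-\bar h_i)_+-\tau_i\one$. Together with~(\ref{EQ:chi}), $\xi_i\le\one$ and $\|\xi_i\|_1=k$, this gives~(\ref{EQ:down}).

Finally, (\ref{EQ:small}), (\ref{EQ:up}) and~(\ref{EQ:down}) yield $\frac1k\langle\xi_i-\xi_i',c_i\rangle\le3\tau_i+5\gamma$. Averaging over $i$ and using~(\ref{EQ:tau}), we get $\Reg(\xi)\le53\gamma$. $\hfill\Box$

\medskip

The first consequence needs no complexity assumption.

\begin{corollary}\label{CO:list}
There is $\eps>0$ such that, for all $p\ge2$ and $n\ge64$, some payoff mappings have the following property. Any random profile, with a law independent of the signaling mappings, is an $\eps$-equilibrium with probability at most $\exp(-\Omega(\Lambda/\log^2p))$ for some signaling mappings. In particular, any list as in Theorem~\ref{TH:upper} ii) has $\exp(\Omega(\Lambda/\log^2p))$ elements.
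\end{corollary}
\textbf{Proof:} Apply Theorem~\ref{TH:lower} with $53\gamma=1/8$, and let $\nu=pk$. For $v\in V_i$, let $v^+$ be the corresponding vertex of $V_{i+1}$. Given $\zeta\in\{0,1\}^V$, set $C[(v,\zeta_v),(v^+,s)]=1/2$ for all $v$ and $s$, and let the other entries vanish. Then $\Reg(\xi)=\frac1{2\nu}\sum_v\xi[v,\zeta_v]$.

For fixed $x$ and uniform $\zeta$, Hoeffding's inequality shows that $\Reg(\xi(x))\le1/8$ has probability at most $e^{-\nu/8}$. Averaging over $x$ gives a suitable $\zeta$. For a list, take $x$ uniform in it. $\hfill\Box$

\begin{corollary}\label{CO:time}
Under Assumption~\ref{HY:eth}, there is $\eps>0$ with the following property. Let $p=p(n)\ge2$ be nondecreasing, computable in time polynomial in $n$, and such that $p(2n)=O(p(n))$. For every $\alpha>0$, no randomized algorithm finds $\eps$-equilibria of all games with partial monitoring, $p(n)$ players and $n$ actions in expected time $\exp(O(\Lambda^{1-\alpha}))$ times a polynomial in the input length.
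\end{corollary}
\textbf{Proof:} Fix $\gamma$ with $53\gamma\le\delta_0/6$, and let $\eps=\gamma^2/4$. Given a bipartite game with $\nu$ vertices, let $n\ge64$ be the least power of two such that $pk\ge3\nu$. Doubling $n$ multiplies $\Lambda$ by a bounded factor, and $pk\ge c_0\Lambda/\log^2\Lambda$. Hence $\Lambda=O(\nu\log^2\nu)$.

Take $\lfloor pk/(3\nu)\rfloor$ disjoint copies of the game. Place their left sides in the first $\lfloor p/2\rfloor$ groups and their right sides in the other groups, and fill up with isolated vertices. This is a $(p,k)$-game in which the copies hold at least one sixth of the vertices. By Theorem~\ref{TH:lower}, an $\eps$-equilibrium gives a profile with $\Reg\le\delta_0$ in one of the copies.

The growth condition implies $p\le n^{O(1)}$, so $\log(n^p)=O(\Lambda^{1-\alpha'})$ for some $\alpha'>0$. The construction, followed by an algorithm as in the statement, would therefore contradict Assumption~\ref{HY:eth}. $\hfill\Box$

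\begin{example}
Take $p=n$, so that there are $N=n^n$ action profiles and $\Lambda=n^2$ for $n\ge3$. Fix a small $\eps$. With full monitoring, (\ref{EQ:full}) gives time $\exp(O(n\log^2n))=N^{O(\log\log N)}$. With partial monitoring and under Assumption~\ref{HY:eth}, the time needed is $\exp(n^{2-o(1)})=N^{(\log N)^{1-o(1)}}$.
\end{example}

\section{Best equilibria}\label{SE:best}

With full monitoring and two players, sampling approximates the payoffs of \textsl{every} equilibrium. So the best one can be approximated in quasi-polynomial time~\cite{LMM03}. Theorem~\ref{TH:upper} finds only \textsl{some} equilibrium. The next result shows that this cannot be avoided, unless NP has randomized quasi-polynomial algorithms.

We use the following form of the PCP theorem~\cite{Fei98}. Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta_1>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\delta_1$ of the clauses.

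\begin{theorem}\label{TH:best}
Consider two-player games in which player 1 has two actions and player 2 has full monitoring. It is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[i)] some exact equilibrium pays $1$ to player 2;
\item[ii)] for every $\eps>0$, every $\eps$-equilibrium pays him at most $21\eps/\delta_1$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Take a formula with $\nu$ variables, hence $5\nu/3$ clauses, and identify the literals of variable $v$ with $\pm\be_v\in\R^\nu$. Messages to player 1 lie in $\R^\nu\times\R^\nu$. Player 2 has a \textsl{real} action for each literal, with message $(\be_v,\pm\be_v)$. He also has \textsl{phantom} actions, with messages $(\one/\nu,h)$. Here $h$ is a literal, or minus the sum of the literals of a clause, or $0$ (the \textsl{null} action).

For player 1, action $a_0$ pays $0$ against the null action and $1/2$ otherwise. Action $a_1$ pays $1$ against real actions and $1/2$ against phantoms. Player 2 gets $1$ if he plays a real action against $a_0$, and $0$ otherwise.

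\medskip

Let $\zeta\in\{\pm1\}^\nu$ satisfy the formula, and let $y$ be uniform on the real actions of its true literals. The expected message is $(\one/\nu,\zeta/\nu)$. The second component of every message has inner product at most $1$ with $\zeta$, and $\langle\zeta,\zeta/\nu\rangle=1$. So no compatible belief charges the null action, and $g_1(a_0,y)=1/2$. The uniform distribution on the corresponding phantom literals is compatible, and it holds player 1 to $1/2$. Thus $(a_0,y)$ is an equilibrium, and i) holds.

\medskip

Suppose now that every assignment violates a fraction $\delta_1$ of the clauses. For $\omega\in\R^\nu$, let $\Gamma(\omega)$ be the least total weight of a nonnegative combination of the vectors $h$ that equals $\omega$. This function is sublinear, and $\Gamma(\omega)\le\|\omega\|_1$. To represent $\zeta/\nu$ for an assignment $\zeta$, put weight $1/(5\nu)$ on each violated clause and complete with literals. Each violated clause saves $2/(5\nu)$. By convexity, $\Gamma\le1-2\delta_1/3$ on the cube $[-1/\nu,1/\nu]^\nu$.

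Let $(x,y)$ be an $\eps$-equilibrium with $\pi=x[a_0]>0$. The incentive of player 2 shows that $y$ puts weight $\phi\le\eps/\pi$ on phantoms. Let $y^0$ be a compatible belief with the least possible weight $r$ on real actions, and let $\omega$ be the contribution of its phantoms to the second component of the message.

Let $(\mu,\omega')$ be the contribution of the real actions of $y$ to the message, so that $|\omega'[v]|\le\mu[v]$ for all $v$. Comparing the messages of $y$ and $y^0$ gives $\|\mu-\one/\nu\|_1\le2r+\phi$ and $\|\omega-\omega'\|_1\le r+3\phi$. So $\omega$ is within $\ell_1$ distance $3r+4\phi$ of the cube.

Replace the phantom part of $y^0$ by an optimal representation of $\omega$, completed by the null action. The new belief $y^1$ is compatible. It has weight $r$ on real actions, and its weight on the null action is
\[s=1-r-\Gamma(\omega)\ge2\delta_1/3-4r-4\phi,\qquad s\ge0.\]
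Now $g_1(a_1,y)=(1+r)/2$, whereas $g_1(x,y)\le u_1(x,y^1)=(1+r)/2-\pi(r+s)/2$. Hence $r$ and $s$ are at most $2\eps/\pi$, and $2\delta_1/3\le14\eps/\pi$. Player 2 gets at most $\pi\le21\eps/\delta_1$, so ii) holds. $\hfill\Box$

\section*{Some open questions}

We do not know whether the algorithm of Theorem~\ref{TH:upper} can be derandomized at the same cost, or whether the factor $\log^2(\Lambda/\eps)$ is needed. Our lower bounds are for constant $\eps$. For two players, the factor $\eps^{-2}$ agrees with the conditional lower bound of~\cite{Gol26}, but the joint dependence on $p$ and $\eps$ remains to be determined.

Correlated beliefs are used both in Lemma~\ref{LM:basic} and in Theorem~\ref{TH:lower}. If $p\ge3$ and beliefs are required to be product distributions, the sets of compatible beliefs are no longer convex, and neither argument applies.

\begin{thebibliography}{99}
\bibitem{AB06} M. Aghassi and D. Bertsimas. Robust game theory. \textsl{Math. Program.}, 107:231--273, 2006.
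\bibitem{Alt94} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \textsl{Linear Algebra Appl.}, 199:339--355, 1994.
\bibitem{BBP14} Y. Babichenko, S. Barman and R. Peretz. Simple approximate equilibria in large games. \textsl{Proc. EC}, 2014.
\bibitem{BPR16} Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost everybody be almost happy? \textsl{Proc. ITCS}, 2016.
\bibitem{Bar15} S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. arXiv:1406.2296.
\bibitem{DP09} C. Daskalakis and C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. \textsl{Proc. STOC}, 2009.
\bibitem{DFS15} A. Deligkas, J. Fearnley and P. Spirakis. Lipschitz continuity and approximate equilibria. arXiv:1509.02023.
\bibitem{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \textsl{J. ACM}, 45:634--652, 1998.
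\bibitem{FLM77} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. \textsl{Acta Math.}, 139:53--94, 1977.
\bibitem{GaS26} B. Gangwani and A. Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302.
\bibitem{GS89} I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. \textsl{J. Math. Econom.}, 18:141--153, 1989.
\bibitem{Gol26} N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \textsl{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Leh12} E. Lehrer. Partially specified probabilities: decisions and games. \textsl{Amer. Econ. J. Microeconomics}, 4:70--100, 2012.
\bibitem{LMM03} R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. \textsl{Proc. EC}, 2003.
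\bibitem{MP95} R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. \textsl{Games Econom. Behav.}, 10:6--38, 1995.
\bibitem{OAI26} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
\bibitem{Per13} V. Perchet. Nash equilibria with partial monitoring; computation and Lemke-Howson algorithm. arXiv:1301.2662.
\bibitem{Rub16} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \textsl{Proc. FOCS}, 2016.
\bibitem{Zha26} G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408.
\end{thebibliography}

\end{document}
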